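# Bayes-Optimal Gaussian-Process Optimization in Large Domains Is a Sphere-Covering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, with sharp constants, how well a Gaussian process can be optimized when its domain is large relative to the number of evaluations. We treat the squared-exponential and all Matérn priors in any fixed dimension $D$. Asymptotically, each of $T$ evaluations is worth one ball, whose radius is the distance at which the correlation falls to $1/\sqrt{2\log T}$. The Bayes-optimal policy performs like an oracle that maximizes the function over the largest part of the domain that $T$ such balls can cover. This yields the optimal Bayesian simple regret and the exact gain over random search. It also shows that the global maximum can be found with a vanishing number of evaluations per unit volume, with a threshold given by the sphere-covering density of $\mathbb R^D$. The limits hold for all adaptive policies with exact observations, and two rounds suffice to attain them, even with noise. Expected improvement (EI) and the upper confidence bound (UCB) algorithm reach the threshold up to a factor of at most $2^D$.

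## 1 Introduction

A Gaussian process (GP) with a short length scale has many peaks, and a limited budget allows us to visit only some of them. Wüthrich, Schölkopf and Krause [1] studied this large-domain regime for arbitrary centered Gaussian priors on $N$ points. They showed that $T$ evaluations recover a fraction of about $\sqrt{\log T/\log N}$ of the expected maximum, which is tight for independent values. For the stationary priors in common use, however, random search already does this well. Two questions therefore remain. How much can the best policy gain by exploiting correlations? And at what budget does the global maximum come within reach?

We answer both, including the leading constants. The peaks that matter have height about $u=\sqrt{2\log T}$. Under a kernel $k$, such a peak lifts the function at distance $s$ by about $u\,k(s)$. A single evaluation can therefore signal a peak up to the distance $r$ at which $k(r)\approx1/u$, although it hardly reduces the posterior variance there. Spreading out the evaluations and following up the signals finds the best peak in a union of balls of radius $r$.

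Our main contribution is to prove that no policy does better. Three consequences for the squared-exponential kernel illustrate the result.

- On $\mathbb R^D$, one evaluation of the optimal policy is asymptotically worth $(\log T\,\log\log T)^{D/2}/\Gamma(1+D/2)$ evaluations of random search.
- On $[0,L]^2$, finding the global maximum with probability tending to one takes $(2/\sqrt{27}+o(1))\,L^2/\log\log L$ evaluations. The constant comes from the hexagonal covering of the plane.
- Below this threshold, the best possible success probability is the largest fraction of the domain that the balls can cover.

### 1.1 Related Work

#### 1.1.1 Worst-Case Priors

The closest work is [1], which builds on Grünewälder et al. [2]. Both papers prove bounds that are tight, or nearly so, over a class of priors. They do not determine the optimal value for a given kernel. Indeed, for unit variances the value guaranteed in [1] is asymptotically below the expected maximum of $T$ independent normal variables.

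#### 1.1.2 Fixed Domains

Most analyses fix the domain and let $T$ grow. Examples are the bounds for UCB by Srinivas et al. [3], for EI by Bull [4], for exact observations by de Freitas et al. [5], and the nearly matching one-dimensional bounds of Scarlett [6]. These rates mainly describe the refinement of a peak, whereas our budget is spent on locating it. Wu et al. [7] estimate empirically how many grid points would be needed to match local GP optimization in high dimension. We use the same kind of comparison in Section 3.4.

#### 1.1.3 Extremes, Designs and Adaptive Sensing

For the height of peaks we rely on classical extreme-value theory [8, 9, 10]. Johnson, Moore and Ylvisaker [11] connected coverings and packings to non-adaptive designs for *predicting* weakly correlated GPs. Here coverings arise for *optimization* by adaptive policies, at a radius that depends on the budget. Cheap screening followed by focused measurement is a familiar idea from adaptive sensing [12]. The resampling step in our converse is in the spirit of the coupling method for Poisson approximation [13].

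## 2 Problem Definition

### 2.1 Priors and Policies

Let $F$ be a centered GP on $\mathbb R^D$ with continuous paths and covariance $k(|x-y|)$. We set the length scale to one and consider the following kernels, each with an associated radius function.

| Kernel | $k(s)$ | $r(\eta)$ |
|---|---|---|
| Squared exponential (SE) | $e^{-s^2/2}$ | $\sqrt{2\log(1/\eta)}$ |
| Matérn, any $\nu>0$ | $2^{1-\nu}\Gamma(\nu)^{-1}s^\nu K_\nu(s)$ | $\log(1/\eta)$ |

Both kernels are positive and decreasing, and $k(r(\eta))=\eta^{1+o(1)}$ as $\eta\to0$.

The domain is $\mathcal A=[0,L]^D$ for an integer $L$, or $\mathcal A=\mathbb R^D$, which we write as $L=\infty$. A policy chooses $A_1,\dots,A_T\in\mathcal A$ sequentially, using past observations and independent randomness, and observes $Y_t=F(A_t)$. Let
$$
\hat Y_t=\max_{s\le t}Y_s,\qquad \hat Y=\hat Y_T,\qquad V(T,L)=\sup_{\text{policies}}\mathbb E[\hat Y].
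$$
For finite $L$, let $\hat F=\max_{\mathcal A}F$. The optimal value of the normalized regret of [1] is $\operatorname{normreg}^*=1-V(T,L)/\mathbb E[\hat F]$.

### 2.2 Problem Instances

The kernel and $D$ are fixed, and an instance is a pair $(T,L)$. With $\omega_D$ the volume of the unit ball, put
$$
u=\sqrt{2\log T},\qquad r=r(1/u),\qquad v=\omega_Dr^D,\qquad \tau=Tv/L^D .
$$
Thus $\tau$ is the total volume of $T$ balls of radius $r$, relative to the domain. Limits are taken along sequences of instances with $T\to\infty$ and $\tau$ bounded. This includes $\tau\to0$ and $L=\infty$.

### 2.3 Peak Heights and Partial Coverings

Write
$$
\lambda(b)=\mathbb P\Big(\sup_{[0,1]^D}F>b\Big)=\ell(b)\,e^{-b^2/2}.
$$
For our kernels, $1-k$ is regularly varying at zero with index in $(0,2]$. By the theorem of Pickands, Qualls and Watanabe [8, 9], $\ell$ is then regularly varying at infinity, and every fixed cube $Q$ satisfies
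$$
\mathbb P(\sup\nolimits_QF>b)\sim\operatorname{vol}(Q)\,\lambda(b)\qquad(b\to\infty).\tag{1}
$$
If $k(s)=1-\kappa s^2/2+o(s^2)$, then $\lambda(b)\sim(\kappa/2\pi)^{D/2}b^D\Phi^c(b)$, where $\Phi^c$ is the standard normal tail. The typical height of the maximum over a volume $w$ is
$$
b(w)=\sqrt{2\log\big(w\,\ell(\sqrt{2\log w})\big)},
$$
which satisfies $w\lambda(b(w))\to1$.

**Definition 1 (Coverage function).** Let $\psi(R,\tau)$ be the largest fraction of $[0,R]^D$ covered by at most $\tau R^D/\omega_D$ unit balls. Set $\Psi_D(\tau)=\lim_{R\to\infty}\psi(R,\tau)$.

Let $\Delta_D\le1$ and $\Theta_D\ge1$ be the sphere-packing and sphere-covering densities of $\mathbb R^D$ [14]. Lemma 1 shows that $\Psi_D(\tau)=\tau$ for $\tau\le\Delta_D$, and that $\Psi_D(\tau)=1$ exactly when $\tau\ge\Theta_D$. The *searchable volume* of an instance is
$$
W=L^D\,\Psi_D(\tau),
$$
with $W=Tv$ when $L=\infty$. Since $\tau$ is bounded, $W$ is always of order $Tv$.

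## 3 Results

### 3.1 Optimization Algorithm

A *cell* is a unit cube in $\mathcal A$ with integer vertices. Fix $\alpha\in(0,1]$ with $1-k(s)=O(s^{2\alpha})$, and fix $K\ge5/\alpha$. Divide each cell into subcubes of side $1/\lceil u^K\rceil$. Their centers form the *grid* $\mathcal G$.

**Definition 2 (Screening).** For a small $\epsilon>0$, let $r_\epsilon=(1-\epsilon)r$.

1. Choose $\lfloor(1-\epsilon)T\rfloor$ centers in $\mathcal A$ so that their balls of radius $r_\epsilon$ cover as many whole cells as possible. Evaluate $F$ at these centers.
2. For each center whose value exceeds $u^{\epsilon/3}$, evaluate all grid points in its ball. Stop if the budget runs out.

### 3.2 The Optimal Bayesian Simple Regret

Let $\gamma$ be Euler's constant. For comparison, the expected global maximum is (Lemma 2)
$$
\mathbb E[\hat F]=b(L^D)+\frac{\gamma+o(1)}{\sqrt{2\log L^D}}.\tag{2}
$$

**Theorem 1.** *If $T\to\infty$ and $\tau$ is bounded, then*
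$$
V(T,L)=b(W)+\frac{\gamma+o(1)}{u}.
$$
*Screening attains this value up to $(O(\epsilon)+o(1))/u$.*

The optimal policy is thus as good as observing the whole function on a cube of volume $W$. Multiplying $W$ by a constant $c$ changes $b(W)$ by $(\log c+o(1))/u$, so the theorem identifies this volume up to a factor $1+o(1)$.

*Proof.* The complete argument is in Appendices A–D. The bound for arbitrary policies has two parts.

First, the points at which $T$ exact evaluations explain a standard deviation of more than $\eta$ lie in about $T$ balls of radius about $r(\eta)$ (Lemma 3). This is delicate for the SE kernel, because a cluster of evaluations determines the function far away by analytic continuation. The balls are then not necessarily centered at the evaluations, and we locate them by passing to $\mathbb C^D$.

Second, we take $\eta$ slightly below $1/u$ and list the cells in the order in which they are reached. The list is adaptive, but its maximum is asymptotically no larger than that of independent cells (Lemma 4). ∎

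**Corollary 1.** *If $L<\infty$ and $\limsup\tau<\Theta_D$, then*
$$
\operatorname{normreg}^*=(1+o(1))\left(1-\sqrt{\frac{\log W}{\log L^D}}\right).
$$
*In particular, if $\tau\to\tau_0\in(0,\Theta_D)$, then $\operatorname{normreg}^*\sim\log(1/\Psi_D(\tau_0))/(2\log T)$.*

*Proof.* Let $A=\log L^D$, $B=\log W$ and $g(t)=\log\ell(\sqrt{2t})+\gamma$. By Lemma 1, $A-B$ is bounded away from zero. Theorem 1 and (2) give
$$
V^2/2=B+g(B)+o(1),\qquad \mathbb E[\hat F]^2/2=A+g(A)+o(1).
$$
Regular variation gives $g(t)=O(\log t)$ and $|g(A)-g(B)|\le o(1)+C\log(A/B)=o(A-B)$. Hence $1-V^2/\mathbb E[\hat F]^2\sim1-B/A$. Divide by $1+V/\mathbb E[\hat F]\sim1+\sqrt{B/A}$. ∎

So the worst-case formula of [1] becomes exact for these priors when the budget is replaced by the searchable volume.

### 3.3 Finding the Global Maximum

We say that a policy *succeeds* if $\hat F-\hat Y\le1/\log T$. This tolerance is of smaller order than the fluctuations of $\hat F$.

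**Theorem 2.** *If $\tau\to\tau_0\in(0,\infty)$, the supremum of the success probability over all policies converges to $\Psi_D(\tau_0)$. In particular, success with probability tending to one is possible if and only if $\tau_0\ge\Theta_D$.*

*Proof.* See Appendix D. ∎

In terms of $L$, the threshold budget is
$$
T^*\sim\frac{\Theta_D}{\omega_D}\,\frac{L^D}{(\log\log L)^{D/2}}\quad\text{(SE)},\qquad\qquad T^*\sim\frac{2^D\Theta_D}{\omega_D}\,\frac{L^D}{(\log\log L)^{D}}\quad\text{(Matérn)}.
$$
Here $\Theta_1=1$ and $\Theta_2=2\pi/\sqrt{27}$ [15]. In the normalization of Section 2.1, the Matérn threshold does not depend on the smoothness $\nu$.

Since $T^*=o(L^D)$, Lemma 3 implies that the posterior variance remains close to one on all but a vanishing fraction of the domain. The global maximum is found while almost all of the function is still uncertain.

### 3.4 The Gain over Random Search

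On $\mathbb R^D$, the supremum of $\mathbb E[\hat Y]$ over non-adaptive designs of size $T'$ is the expected maximum of $T'$ independent standard normal variables. Slepian's inequality gives the upper bound, and widely separated points approach it.

**Corollary 2.** *This non-adaptive value equals $V(T,\infty)+o(1/u)$ if and only if*
$$
\frac{T'}{T}\sim\frac{v\,\lambda(u)}{\Phi^c(u)} .
$$
*For the SE kernel, the right-hand side is asymptotic to $(\log T\,\log\log T)^{D/2}/\Gamma(1+D/2)$.*

*Proof.* The non-adaptive value is $b'+(\gamma+o(1))/b'$, where $T'\Phi^c(b')=1$. It matches Theorem 1 exactly when $T'\Phi^c(b(W))\to1$. Now use $W\lambda(b(W))\to1$, $b(W)\sim u$, and the regular variation of $\lambda/\Phi^c$. For the SE kernel, $\kappa=1$ and $r^2\sim\log\log T$. ∎

## 4 Relation to Standard EI and UCB

Let $M_t$ and $\sigma_t$ be the posterior mean and standard deviation. We run the usual one-sided algorithms on $\mathcal G$, starting anywhere. Among the grid points not yet evaluated,

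- EI maximizes the posterior expectation of $(F(x)-\hat Y_t)_+$;
- UCB maximizes $M_t(x)+\sigma_t(x)\sqrt{2\log|\mathcal G|}$, with the coefficient used in [1].

**Theorem 3.** *If $\tau\to\tau_0\in(2^D\Delta_D,\infty)$, then EI and UCB succeed with probability tending to one.*

*Proof.* Until they succeed, both algorithms place all but $o(T)$ evaluations at distance more than $r_\epsilon$ from all earlier ones. A packing bound limits the number of such evaluations. The details are in Appendix E. ∎

Both algorithms are therefore within a factor $2^D\Delta_D/\Theta_D\le2^D$ of the optimal budget. This factor is $2$ for $D=1$ and $3$ for $D=2$.

## 5 Limitations

The results are asymptotic in fixed dimension, and $r$ grows very slowly. They should not be read as numerical predictions for small budgets. The kernel is assumed known, and kernels with polynomial decay are not covered. Making the constants explicit in every dimension would require solving the sphere-covering problem.

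For EI and UCB we analyze only the budget needed for success, and we do not claim that $2^D\Delta_D$ is their exact constant. Theorem 3 assumes exact observations. Theorems 1 and 2 also hold with noise (Appendix F).

## 6 Conclusion

For SE and Matérn priors on large domains, the Bayes-optimal sequential decision problem reduces asymptotically to covering the domain with equal balls. This determines the optimal regret, the probability of finding the global maximum, and the gain over random search. One round of feedback captures the entire benefit of adaptivity. Evaluations need only be dense enough to detect an exceptionally high peak, which requires far fewer of them than predicting the function.

## A Preliminaries

Throughout, $\epsilon>0$ is small and fixed, and $T$ is large. Constants $c,C$ may depend on $\epsilon$ but never on the policy. Constants in $O(\epsilon)$ do not depend on $\epsilon$. We use the inequalities of Slepian, Dudley and Borell–TIS in their standard forms [16].

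We write "poly" for a factor bounded by $u^C$. A quantity is *negligible* if it is $O(e^{-u^c})$, and an event is negligible if its probability is. By Cauchy–Schwarz, a negligible event contributes $o(1/u)$ to the mean of a variable whose second moment is at most poly.

Put $b_-=u-(\log u)^2/u$. Since $T=e^{u^2/2}$,
$$
T\cdot\mathrm{poly}\cdot e^{-(b_--1/u)^2/2}\le e^{2(\log u)^2}.\tag{3}
$$
A negligible quantity stays negligible when multiplied by the right-hand side.

**Regular variation.** For levels in $[u/2,3u]$, a shift of $o(1/u)$ changes $\lambda$ by a factor $1+o(1)$, uniformly. If $w=Tu^{O(1)}$, then $b(w)=u+O(\log u/u)$, and for fixed $y$,
$$
w\,\lambda(b(w)+y/u)\to e^{-y}.\tag{4}
$$
As long as the level lies in $[u/2,3u]$, the left-hand side is at most $Ce^{-y/2}$ for $y\ge0$ and at least $ce^{-y/2}$ for $y\le0$. These facts follow from the uniform convergence theorem for $\ell$.

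**Discretization.** On a subcube with center $x$, the increments $F(y)-F(x)$ have standard deviation $O(u^{-5})$. By Dudley's bound, so does their expected supremum. Borell–TIS gives
$$
\mathbb P\big(\sup\nolimits_y|F(y)-F(x)|>u^{-3}\big)\le2e^{-cu^4}.\tag{5}
$$
The same holds for any centered Gaussian field with smaller increment variances.

**The posterior.** Let $H$ be the reproducing kernel Hilbert space and $\phi_x=k(|\cdot-x|)$. For a finite set $X$, let $P_X$ project onto $\operatorname{span}\{\phi_x:x\in X\}$, and put $\rho_X(x)=\|P_X\phi_x\|$. Functions that agree on $X$ have the same projection, so
$$
\rho_X(x)\le\|f\|_H\quad\text{whenever }f=\phi_x\text{ on }X.\tag{6}
$$

Write $P_t,\rho_t$ when $X=\{A_1,\dots,A_t\}$. Let $\mathcal F_t$ contain the policy's randomness and its first $t$ observations. Then $\rho_{t+1}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the field $F-M_t$ is centered Gaussian with covariance
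$$
k_t(x,y)=\langle\phi_x,(I-P_t)\phi_y\rangle .
$$
This remains true at stopping times. In particular, $\sigma_t^2=1-\rho_t^2$.

If $\xi_t$ is the standardized innovation of $Y_t$, taken to be zero at a repeated point, then
$$
M_t(x)-M_{t-1}(x)=\pm\sqrt{\rho_t(x)^2-\rho_{t-1}(x)^2}\;\xi_t\tag{7}
$$
with an $\mathcal F_{t-1}$-measurable sign.

**Lemma 1.** *The limit defining $\Psi_D(\tau)$ exists and equals $\sup_R\psi(R,\tau)$. The function $\Psi_D$ is nondecreasing and 1-Lipschitz. It equals $\tau$ for $\tau\le\Delta_D$, and it equals $1$ if and only if $\tau\ge\Theta_D$.*

*Proof.* Tiling a large cube by copies of an arrangement in $[0,R]^D$ gives $\liminf_{R'}\psi(R',\tau)\ge\psi(R,\tau)$. This proves the first claim. Monotonicity is clear, and removing one ball loses volume at most $\omega_D$, which gives the Lipschitz bound. Packings and coverings give the stated values for $\tau<\Delta_D$ and $\tau>\Theta_D$. Continuity gives the endpoints.

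Conversely, suppose $\Psi_D(\tau)=1$, and take arrangements that leave volume $o(R^D)$ uncovered. Among the points of the cube at distance more than $1+\epsilon$ from all centers, choose a maximal $2\epsilon$-separated set. Their $\epsilon$-balls are disjoint and uncovered, and at least a fraction $2^{-D}$ of each lies in the cube. Hence there are $o(R^D)$ such points. Adding them as centers gives a covering by balls of radius $1+\epsilon$. Thus $\Theta_D\le(1+\epsilon)^D\tau$ for every small $\epsilon$. ∎

The next lemma is classical for cubes. We need it for arbitrary unions of cells.

**Lemma 2.** *Let $U$ be a deterministic union of $n=Tu^{O(1)}$ cells. Then $u(\sup_UF-b(n))$ converges in law to the distribution function $\exp(-e^{-y})$, and its mean converges to $\gamma$. The event $\sup_UF\le b_-$ is negligible.*

*Proof.* Since $k>0$, Slepian's inequality gives $\mathbb P(\sup_UF\le b)\ge(1-\lambda(b))^n$.

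For the other direction, keep only the grid points in the concentric cube of side $1-\epsilon$ in each cell. By (1) and (5), the points kept in one cell exceed a level $b\in[b_-,2u]$ with probability at least $(1-O(\epsilon))\lambda(b)$. Correlations between different cells are at most $k(\epsilon)<1$, and their sum is at most $T\cdot\mathrm{poly}$.

By the normal comparison inequality [10, Theorem 4.2.1], setting these correlations to zero changes the probability of no exceedance by at most their sum times $Ce^{-b^2/(1+k(\epsilon))}$. This is $O(T^{-c})$. Hence
$$
\mathbb P(\sup\nolimits_UF\le b)\le\exp\big(-(1-O(\epsilon))\,n\lambda(b)\big)+O(T^{-c}),\qquad b\in[b_-,2u].
$$
With (4), and since $\epsilon$ is arbitrary, this proves convergence in law and the last claim.

For the mean, the bounds following (4) dominate both tails for levels in $[b_-,2u]$. The event $\sup_UF\notin[b_-,2u]$ is negligible, and $\mathbb E(\sup_UF)^2\le Cu^2$ by Borell–TIS and a union bound. ∎

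Applying Lemma 2 with $L^D$ in place of $T$ gives (2).

## B How Far Exact Evaluations Can See

**Lemma 3.** *For every $\epsilon>0$ there is $\eta_0>0$ with the following property. For all $\eta<\eta_0$ and all finite $X\subset\mathbb R^D$, the set $\{x:\rho_X(x)>\eta\}$ is covered by at most $(1+\epsilon)|X|$ balls of radius $(1+\epsilon)r(\eta)$.*

### B.1 Matérn Kernels

Here $H$ is the Sobolev space of order $\nu+D/2$. Fix an integer $p\ge\nu+D/2$. All derivatives of $y\mapsto k(|y|)$ up to order $p$ are $O(|y|^Ce^{-|y|})$ for $|y|\ge1$.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. If $d=\operatorname{dist}(x,X)\ge2$, apply (6) to $f(y)=\phi_x(y)\chi(|y-x|-d)$. Bounding its Sobolev norm of order $p$ gives $\rho_X(x)\le Cd^Ce^{-d}$. Balls centered at the points of $X$ therefore suffice. ∎

### B.2 The Squared-Exponential Kernel

It is enough to prove the lemma with $O(\epsilon)$ in place of $\epsilon$. For $m\ge1$, let $\mathcal H_m$ be the Fock space of entire functions on $\mathbb C^D$ with norm
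$$
\|f\|_m^2=(m/\pi)^D\int_{\mathbb C^D}|f(z)|^2e^{-m|z|^2}\,dz .
$$
The unit vectors $e^m_w(z)=\exp(m\,z\cdot\bar w-m|w|^2/2)$ satisfy
$$
\langle f,e_w^m\rangle=f(w)e^{-m|w|^2/2},\qquad|\langle e^m_w,e^m_z\rangle|=e^{-m|w-z|^2/2}.
$$
For real $w,z$, the last inner product is positive.

We choose $m\ge2$ at the end. Put $X'=X/\sqrt m$ and $x'=x/\sqrt m$. Comparing Gram matrices shows that $\rho_X(x)$ is the norm of the projection of $e^m_{x'}$ onto $\operatorname{span}\{e^m_w:w\in X'\}$.

**Step 1: choosing the centers.** In the space $\mathcal H_1$, let $P$ project onto $\operatorname{span}\{e^1_w:w\in X'\}$. Define
$$
\mathcal E=\{z\in\mathbb C^D:\|Pe^1_z\|_1^2>1-\epsilon\}.
$$
Choose $s=s(\epsilon,D)\ge1$ so large that, for any $s$-separated points $z_i$, the Gram matrix of the $e^1_{z_i}$ has absolute row sums at most $1+\epsilon$. If $n$ such points lie in $\mathcal E$, then
$$
(1-\epsilon)n\le\sum_i\|Pe^1_{z_i}\|_1^2\le(1+\epsilon)\operatorname{rank}P\le(1+\epsilon)|X| .
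$$
A maximal $s$-separated subset therefore covers $\mathcal E$ by $(1+O(\epsilon))|X|$ balls of radius $s$.

Put $R=s/\epsilon$. We claim that
$$
\operatorname{dist}(x',\mathcal E)>R+1\quad\Longrightarrow\quad\rho_X(x)^2\le Cm^{D+2}e^{-mR^2},\tag{8}
$$
where $C$ depends only on $\epsilon$ and $D$. Translations act unitarily on each Fock space and shift the vectors $e^m_w$ up to phases. We may thus assume $x'=0$.

**Step 2: functions that vanish on $X'$.** Fix a finite set $w_1,\dots,w_l$ in the ball $|z|\le R+1$ such that every $z$ in this ball has $\|e^1_z-e^1_{w_j}\|_1\le\epsilon/2$ for some $j$. Let $h_j=(I-P)e^1_{w_j}$. These functions vanish on $X'$, and $\epsilon\le\|h_j\|_1^2\le1$ because $w_j\notin\mathcal E$. Consequently,
$$
|h_j(z)|\le e^{|z|^2/2}\ \text{ on }\mathbb C^D,\qquad\max_j|h_j(z)|\ge\epsilon/2\ \text{ for }|z|\le R+1.\tag{9}
$$

We use a standard consequence of Cartan's Theorem B [17, Chapter VII]. If finitely many holomorphic functions $h_j$ have no common zero in an open ball, then there are holomorphic functions $g_j$ on that ball with $\sum_jg_jh_j=1$.

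On $|z|\le R$, such $g_j$ can be chosen bounded by a constant that depends only on $\epsilon$ and $D$. Indeed, the tuples satisfying (9) form a compact family for locally uniform convergence, by Montel's theorem. If $(g_j)$ works for one tuple, then $g_j/\sum_ig_ih_i'$ works near $|z|\le R$ for all sufficiently close tuples $(h_j')$, with at most twice the bound. A finite subcover gives a uniform bound.

**Step 3: an interpolant with small norm.** Let $p_j$ be the Taylor polynomial of $g_j$ at zero of degree less than $d$, and put
$$
f=1-\sum_jp_jh_j .
$$
Then $f$ is entire, equals $1$ on $X'$, and vanishes to order at least $d$ at zero.

By Cauchy's estimate on complex lines, the homogeneous part of degree $i$ of $g_j$ is bounded by $C(|z|/R)^i$. Together with (9), this gives
$$
|f(z)|\le Cd\,(|z|/R)^d\,e^{|z|^2/2}
$$
for $|z|\ge R$. The Schwarz lemma on complex lines extends the bound to $|z|\le R$, with a larger $C$.

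Since $e^m_0=1$, the function $f$ agrees with $e_0^m$ on $X'$. As in (6),
$$
\rho_X(x)^2\le\|f\|_m^2\le Cd^2R^{-2d}\,\frac{m^D\,(d+D-1)!}{(m-1)^{d+D}} .
$$
Taking $d=\lfloor(m-1)R^2\rfloor$ and applying Stirling's formula proves (8).

**Step 4: choosing $m$.** Set $mR^2=(1+\epsilon)r(\eta)^2$. The right-hand side of (8) becomes $Cm^{D+2}\eta^{2+2\epsilon}$, which is less than $\eta^2$ for small $\eta$. Hence every $x$ with $\rho_X(x)>\eta$ is within distance
$$
\sqrt m\,(R+1+s)=(1+O(\epsilon))\,r(\eta)
$$
of $\sqrt m\operatorname{Re}z_i$ for one of the centers $z_i$ from Step 1. ∎

## C Adaptively Chosen Cells

Fix any policy. Put $\eta=u^{-1-\epsilon}$ and $\delta=u^{-1-\epsilon/2}$. For a cell $Q$, let
$$
\theta(Q)=\min\{0\le t<T:\sup\nolimits_Q\rho_{t+1}>\eta\},
$$
with $\theta(Q)=T$ if there is no such $t$. This is a stopping time, and $\rho_{\theta(Q)}\le\eta$ on $Q$. We call $Q$ *seen* if $\theta(Q)<T$.

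By Lemma 3, only finitely many cells are seen. List all cells as $Q_1,Q_2,\dots$ in increasing order of $\theta$, breaking ties by a fixed enumeration. Then $\theta_i=\theta(Q_i)$ is a stopping time, and $Q_1,\dots,Q_i$ are $\mathcal F_{\theta_i}$-measurable. Put $F_i=\sup_{Q_i}F$.

**Lemma 4.** *Let $n\le T\cdot\mathrm{poly}$ be deterministic and at most the number of cells. The following hold uniformly over policies.*

*(a) If $b_1,\dots,b_n\in[b_-,2u]$ are deterministic and $\sum_i\lambda(b_i)=O(1)$, then*
$$
\mathbb P(F_i\le b_i\text{ for all }i\le n)\ge\exp\Big(-\sum_i\lambda(b_i)\Big)-o(1).
$$

*(b) Uniformly for $b\in[b_-,2u]$, the probability that $\max_{i\le n}F_i>b$ is at most $2n\lambda(b)$ plus a negligible term. Moreover, $\mathbb E(\max_{i\le n}F_i)^2\le Cu^2$.*

*Proof.* Let $(\zeta_x)_{x\in\mathcal G}$ be independent standard normal variables, independent of everything else. Define
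$$
G_i(x)=F(x)-M_{\theta_i}(x)+u^{-4}\zeta_x\quad(x\in\mathcal G\cap Q_i),\qquad Z_i=\max_xG_i(x).
$$
Each vector $G_i$ has $d\le\mathrm{poly}$ entries.

**Step 1: earlier information does not help.** We show that, outside a negligible event,
$$
F_i\le\max\{b_-,\,Z_i+2\delta\}\qquad\text{for all }i\le n.\tag{10}
$$

Define times $\theta'(Q)\le\theta(Q)$ and a second list in the same way, with $T^{-2}$ in place of $\eta$. By Lemma 3, at most $n'\le T\cdot\mathrm{poly}$ cells have $\theta'<T$, for a deterministic $n'$. The cells $Q_1,\dots,Q_n$ are among the first $n+n'$ entries of the second list. We take union bounds over these positions, which also works when $L=\infty$.

Let $Q$ be the cell in one such position, and write $\theta',\theta$ for its times. By (7) and Cauchy–Schwarz,
$$
\sup\nolimits_Q|M_{\theta'}|\le T^{-2}|\xi|,\qquad\text{where }|\xi|^2=\sum\nolimits_t\xi_t^2 .
$$
This is at most $1/T$ outside a single event of probability at most $1/T$.

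Given $\mathcal F_{\theta'}$, the residual $\tilde F=F-M_{\theta'}$ is centered Gaussian and satisfies (5). For a grid point $x\in Q$, put
$$
I_x=M_\theta(x)-M_{\theta'}(x),\qquad s^2=\rho_\theta(x)^2-\rho_{\theta'}(x)^2\le\eta^2,\qquad b=b_--1/u .
$$
Conditional Gaussianity and optional stopping in (7) give
$$
\mathbb E\big[e^{b(\tilde F(x)-I_x)}\mid\mathcal F_\theta\big]\le e^{b^2(1-s^2)/2},\qquad
\mathbb E\big[e^{(b+1/\eta)I_x-(b+1/\eta)^2s^2/2}\mid\mathcal F_{\theta'}\big]=1 .
$$
It follows that $\mathbb E\,e^{b\tilde F(x)+I_x/\eta}\le e^{b^2/2+b\eta+1/2}$. By Markov's inequality,
$$
\mathbb P(\tilde F(x)>b,\ I_x>\delta)\le\exp\big(1-b^2/2-u^{\epsilon/2}\big).
$$
By (3), the union of these events over all positions and grid points is negligible. So is the event that $|\zeta_x|>u^2$ at one of these points.

Exclude all these events, and suppose $F(y)>b_-$ for some $y\in Q_i$. Let $x$ be the center of its subcube. Then $\tilde F(x)>b$, so $I_x\le\delta$. Therefore
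$$
F(y)\le G_i(x)+\delta+T^{-1}+u^{-3}+u^{-2}\le Z_i+2\delta,
$$
which proves (10).

The decomposition $F=M_{\theta'}+\tilde F$ also gives the second-moment bound in (b). To see this, apply Borell–TIS conditionally to $\sup_Q|\tilde F|$ in each of the $n+n'$ positions.

**Step 2: one cell.** Uniformly for $b\in[3u/4,2u]$, we claim
$$
\mathbb P(Z_i>b\mid\mathcal F_{\theta_i})\le(1+o(1))\lambda(b).\tag{11}
$$
Given $\mathcal F_{\theta_i}$, add to $F-M_{\theta_i}$ an independent centered Gaussian vector on $\mathcal G\cap Q_i$ with covariance $\langle P_{\theta_i}\phi_x,P_{\theta_i}\phi_y\rangle$. The sum has the prior law. At the maximizer of $G_i$, the added term is at least $-\delta$ with probability $1-o(1)$, since its variance is at most $\eta^2$.

Also, $u^{-4}\zeta_x\le\delta$ throughout the cell, except with probability at most $de^{-u^4/2}=o(\lambda(b))$. Hence the left-hand side of (11) is at most $(1+o(1))\lambda(b-2\delta)+o(\lambda(b))$. Since $u\delta\to0$, this proves (11). Together with (10), it completes (b).

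**Step 3: decoupling a cell from its predecessors.** Put
$$
X_i=Z_i-b_i,\qquad S_i=\max_{j\le i}X_j,\qquad S_0=-\infty,\qquad h=u^{-2}.
$$
Consider levels $a=-2\delta-lh$ with integers $1\le l\le\sqrt u$. These are $o(1/u)$. By (11), there are deterministic numbers $p_i=(1+o(1))\lambda(b_i)$ with $\mathbb P(X_i>a\mid\mathcal F_{\theta_i})\le p_i$ for all these levels. We show that
$$
\mathbb P(S_{i-1}\le a<X_i)\le p_i\,\mathbb P(S_{i-1}\le a+h)+e_i,\qquad\sum_ie_i=o(1).\tag{12}
$$

Condition on $\mathcal F_{\theta_i}$. The vectors $G_1,\dots,G_i$ are jointly Gaussian, and $G_i$ is centered with covariance $\Sigma\succeq u^{-8}I$. For $j<i$, its covariance with $G_j(y)$ is the vector $\kappa_y=(k_{\theta_i}(x,y))_{x\in\mathcal G\cap Q_i}$.

Take a conditionally independent copy $G_i'$ of $G_i$, and set
$$
G_j'(y)=G_j(y)+\kappa_y^\top\Sigma^{-1}(G_i'-G_i),\qquad j<i.
$$
By Gaussian regression, $(G_j')_{j<i}$ has the same conditional law as $(G_j)_{j<i}$ and is conditionally independent of $G_i$.

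Call $y$ *linked to $i$* if some entry of $\kappa_y$ exceeds $\mu=u^{-13}/d$ in absolute value. Except with probability $4de^{-u^4/4}$, all entries of $G_i$ and $G_i'$ are at most $u^2$ in absolute value. In that case, every unlinked $y$ satisfies
$$
|G_j'(y)-G_j(y)|\le2d\mu u^{10}\le h .
$$
If also $S_{i-1}\le a$, then either the primed version of $S_{i-1}$ is at most $a+h$, or some linked $y$ has $G_j'(y)>b_j+a$. Both events are conditionally independent of $X_i$. Thus the inequality in (12) holds with
$$
e_i=p_i\,\mathbb P\big(G_j(y)>b_j+a\text{ for some }j<i\text{ and some }y\text{ linked to }i\big)+4de^{-u^4/4}.
$$

To sum these errors, we bound the number of indices linked to a given $y$, on every run of the policy. The vectors $w_t=(I-P_t)\phi_y$ satisfy
$$
\|w_s-w_t\|^2=\big|\,\|w_s\|^2-\|w_t\|^2\big| .
$$
They therefore fall into at most $4\mu^{-2}+1$ groups of diameter at most $\mu/2$.

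For any $w$ with $\|w\|\le1$ and any choice of one point $x_Q$ per cell, we have $\sum_Q\langle w,\phi_{x_Q}\rangle^2\le C$, because the Gram matrix has bounded row sums. Hence at most $4C\mu^{-2}$ cells contain a point $x$ with $|\langle w,\phi_x\rangle|>\mu/2$. Applying this to one representative of each group shows that $y$ is linked to at most $C\mu^{-4}$ indices.

The expected number of pairs $(j,y)$ with $G_j(y)>b_j+a$ is at most $d\sum_jp_j$. Since $\max_ip_i\le T^{-1+o(1)}$,
$$
\sum_ie_i\le C\mu^{-4}d\,\big(\max_ip_i\big)\sum_jp_j+4nde^{-u^4/4}=o(1).
$$

**Step 4: iteration.** The intervals $(a,a+h]$ are disjoint for different $l$. For one of them,
$$
\sum_ip_i\,\mathbb P(a<S_{i-1}\le a+h)=O(u^{-1/2}).
$$
For this $a$, inequality (12) gives
$$
\mathbb P(S_i\le a)\ge(1-p_i)\,\mathbb P(S_{i-1}\le a)-e_i',\qquad\sum_ie_i'=o(1).
$$
Hence $\mathbb P(S_n\le a)\ge\prod_i(1-p_i)-o(1)=\exp(-\sum_i\lambda(b_i))-o(1)$. Since $a\le-2\delta$, part (a) follows from (10). ∎

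## D Proofs of Theorems 1 and 2

By passing to subsequences, we may assume $\tau\to\tau_0\in[0,\infty)$.

### D.1 Upper Bound on the Value of Any Policy

By Lemma 3, all seen cells lie inside at most $(1+\epsilon)T$ balls of radius $(1+\epsilon)^2r+\sqrt D$. Since $r\to\infty$, Lemma 1 bounds their number by
$$
L^D\Psi_D((1+O(\epsilon))\tau)\le W+O(\epsilon)Tv=(1+O(\epsilon))W .
$$
For $L=\infty$, the same bound follows by adding the volumes of the balls. Let $n=(1+O(\epsilon))W$ be a deterministic integer bound, with $n\le L^D$.

Every evaluated point lies in a seen cell, so $\hat Y\le\max_{i\le n}F_i$. By Lemma 4(a) and (4),
$$
\liminf\ \mathbb P\Big(\max_{i\le n}F_i\le b(n)+y/u\Big)\ge\exp(-e^{-y})\qquad(y\in\mathbb R).
$$
We integrate in $y$. For $y<0$ we use Fatou's lemma. For $y>0$, Lemma 4(b) and the bounds following (4) give domination up to level $2u$, and the second moment controls the rest. This yields
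$$
\mathbb E[\hat Y]\le b(n)+\frac{\gamma+o(1)}u=b(W)+\frac{\gamma+O(\epsilon)+o(1)}u .
$$

### D.2 The Value of Screening

The balls in Definition 2 cover a union $U$ of $(1-O(\epsilon))W$ cells. If $\tau_0=0$, disjoint balls fit inside the domain, and this is immediate. If $\tau_0>0$, Lemma 1 provides $\lfloor(1-\epsilon)T\rfloor$ balls of radius $(1-2\epsilon)r$ that cover this much volume. Projecting their centers onto the cube loses no coverage. Enlarging the radius to $r_\epsilon$ then covers every cell that they meet.

Put $a=u^{\epsilon/3}$. The expected number of evaluations requested in the second round is at most $T\cdot\mathrm{poly}\cdot e^{-a^2/2}$. By Markov's inequality, running out of budget is negligible.

For both kernels,
$$
k(r_\epsilon)\ge u^{-1+\epsilon/2}.\tag{13}
$$
Let $x$ be a grid point of $U$, and fix a center whose ball contains it. Given a value $F(x)\ge b_--1/u$, the value at that center is normal with mean at least $2a$ and variance at most one. It fails to exceed $a$ with probability at most $e^{-a^2/2}$. By (3), outside a negligible event, every grid point of $U$ with value at least $b_--1/u$ is evaluated.

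Together with (5) and Lemma 2, this gives
$$
\hat Y\ge\sup\nolimits_UF-u^{-3}\quad\text{outside a negligible event}.\tag{14}
$$
On the exceptional event we use $\hat Y\ge Y_1$ and Cauchy–Schwarz. Lemma 2 now gives
$$
\mathbb E[\hat Y]\ge b(W)+\frac{\gamma-O(\epsilon)-o(1)}u .
$$
Letting $\epsilon\to0$ here and in D.1 proves Theorem 1. ∎

### D.3 The Success Probability

Now $\tau_0>0$, so $L^D\le T\cdot\mathrm{poly}$. Let $S$ be a possibly random union of a deterministic number of cells, with $\operatorname{vol}(S)/L^D\to p$. Put
$$
X=u(\hat F-b(L^D)),\qquad X'=u(\sup\nolimits_SF-b(L^D)).
$$
Suppose that for all $y<y'$,
$$
\liminf\mathbb P(X'\le y,\ X\le y')\ge\exp\big(-pe^{-y}-(1-p)e^{-y'}\big).\tag{15}
$$
By Lemma 2, $\mathbb P(X\le y')\to\exp(-e^{-y'})$. Subtracting (15) gives
$$
\limsup\mathbb P(y<X'\le X\le y')\le p\,(e^{-y}-e^{-y'})\exp(-e^{-y'}).
$$

Partition a large bounded interval into short intervals. The limit law of $X$ is continuous. Thus, up to probability $o(1)$, if $X$ lies in the large interval and $X-X'\le2/u$, then $X$ and $X'$ lie in the same short interval. Sum over the partition, refine it, and enlarge the interval. Since $\int e^{-y}\exp(-e^{-y})\,dy=1$, we obtain
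$$
\limsup\mathbb P\big(\sup\nolimits_SF\ge\hat F-2u^{-2}\big)\le p.\tag{16}
$$

For an arbitrary policy, take $S=Q_1\cup\dots\cup Q_n$ with $n$ from D.1, along a subsequence on which $n/L^D$ converges. Lemma 4(a), applied to all $L^D$ cells with two different levels, gives (15). Since $2u^{-2}=1/\log T$, the success probability is at most $\Psi_D(\tau_0)+O(\epsilon)+o(1)$.

For Screening, let $S$ consist of the cells outside $U$. Now (15) follows from Slepian's inequality. By (16), the global maximum lies in $U$ with probability at least $\Psi_D(\tau_0)-O(\epsilon)-o(1)$. By (14), Screening then succeeds outside a negligible event. Letting $\epsilon\to0$ and applying Lemma 1 proves Theorem 2. ∎

## E Proof of Theorem 3

Choose $\epsilon$ so that $2^D\Delta_D(1-\epsilon)^{-D}<\tau_0$. Call an evaluation *remote* if its distance from every earlier evaluation exceeds $r_\epsilon$. Balls of radius $r_\epsilon/2$ around remote evaluations are disjoint. Their number is therefore at most
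$$
(\Delta_D+o(1))\frac{L^D}{\omega_D(r_\epsilon/2)^D}\le(1-c)T.\tag{17}
$$
It suffices to show that, with probability tending to one, only $o(T)$ evaluations before success are not remote.

**Brownian representation.** Put $q_t(x)=\rho_t(x)^2$. For each grid point, fill in the increments (7) and the final increment $F(x)-M_T(x)$ with independent Brownian bridges. The increments are conditionally Gaussian with predictable variances. We thus obtain a standard Brownian motion $B^x$ on $[0,1]$ with
$$
M_t(x)=B^x(q_t(x)),\qquad F(x)=B^x(1).
$$
By (13), if evaluation $t+1$ is at $x$ and is not remote, then $q_t(x)\ge q_*:=u^{-2+\epsilon}$.

Call $x$ *attractive* if $B^x(q)\ge uq/20$ for some $q\ge q_*$. This requires crossing the line $uq_*/40+uq/40$, which has probability at most $e^{-u^\epsilon/800}$. Since $|\mathcal G|\le T\cdot\mathrm{poly}$, there are $o(T)$ attractive points with probability tending to one.

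Put $a=u^{\epsilon/4}$. Call $x$ *regular* if
$$
|B^x(q)-qF(x)|\le a\sqrt{q(1-q)}+u^{-3}\qquad\text{for all }q\in[0,1].
$$
Failure of regularity is negligible. To see this, apply the Gaussian maximal inequality on the two end intervals of length $u^{-7}$ and on the $O(\log u)$ dyadic ranges of $\min(q,1-q)$. Regularity is independent of $F(x)$, because it depends only on the bridge.

By (3), (5) and Lemma 2, the following hold with probability tending to one. The grid maximizer $x^*$ is regular, and its value $f$ satisfies
$$
b_--1/u\le f\le2u,\qquad f\ge\hat F-u^{-3}.
$$
Assume this from now on. For $0\le y\le f$, regularity and Cauchy–Schwarz give, at the point $x^*$,
$$
y-M_t\le\sigma_t\big(y\sigma_t+a\sqrt{q_t}\big)+u^{-3}\le\sigma_t\sqrt{y^2+a^2}+u^{-3}.\tag{18}
$$
Before success we have $\hat Y_t\le f-u^{-2}$. In particular, $x^*$ is still available.

**UCB.** The coefficient $\beta=\sqrt{2\log|\mathcal G|}$ satisfies $u\le\beta\le u+O(\log u/u)$. Taking $y=u-a^2/u$ in (18) shows that the index of $x^*$ is at least $u-2a^2/u$. The chosen point has at least this index, so it satisfies
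$$
M_t\ge\beta(1-\sigma_t)-3a^2/u\ge uq_t/2-3a^2/u .
$$
Since $a^2/u=o(uq_*)$, the chosen point is remote or attractive.

**EI.** Put $y=\max(\hat Y_t,u/4)$ and apply (18) at the level $y+u^{-2}$. The expected improvement at $x^*$, and hence at the chosen point, is at least
$$
\tfrac12u^{-2}\,\Phi^c\Big(\sqrt{(y+u^{-2})^2+a^2}\Big)\ge e^{-y^2/2-a^2}.\tag{19}
$$
If $\hat Y_t<u/4$, this exceeds $T^{-1/2}$. The expected improvements of all chosen points have a sum with mean $\mathbb E[\hat Y-Y_1]=O(u)$. With probability tending to one, there are therefore only $o(T)$ such steps.

Otherwise $y=\hat Y_t$. For a standard normal $Z$ and $w\ge0$, we have $\mathbb E(Z-w)_+\le e^{-w^2/2}$. Hence (19) forces $y-M_t\le\sigma_t\sqrt{y^2+2a^2}$ at the chosen point, and so
$$
M_t\ge y(1-\sigma_t)-4a^2/u\ge uq_t/8-4a^2/u .
$$
Again the chosen point is remote or attractive.

Neither algorithm repeats a point. On an event of probability tending to one, failure would thus require $T-o(T)$ remote evaluations, contradicting (17). ∎

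## F A Note on Observation Noise

Suppose that observations carry independent Gaussian noise of fixed variance $\sigma^2$. Replace $\hat Y$ by the true value at an evaluated point that the policy recommends. Theorems 1 and 2 remain unchanged.

The upper bounds apply because a policy with exact observations can add the noise itself.

For Screening, the two Gaussian tail bounds in D.2 become $\exp(-a^2/(2+2\sigma^2))$, which is still negligible. In the second round, evaluate each point $\lceil u^{10}\rceil$ times. Recommend the point with the largest average, or the first center if there is no such point. This multiplies the cost of the second round by only poly. Outside a negligible event, all averages are within $u^{-3}$ of their means, so (14) holds with $3u^{-3}$ in place of $u^{-3}$. The recommendation lies in a deterministic set of $T\cdot\mathrm{poly}$ points, so its value has second moment $O(u^2)$. The rest of D.2 and D.3 applies as written.
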